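# The Critical Degree for Adaptive Denoising of Nominal Two-way Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both factors of a two-way layout are nominal, a fit to the means should commute with relabeling of the rows and columns. Linear fits with this property shrink the terms of the ANOVA decomposition, and multiple shrinkage does nearly as well as the best of them. We ask how far beyond linear fits such adaptation extends. The layout is complete, with $N$ cells, unrestricted means, and independent Gaussian errors of known variance $\sigma^2$. The benchmark is the smallest normalized quadratic risk of an equivariant polynomial fit of degree at most $D$, with coefficients that may depend on the true means. For each fixed $D\ge1$, the minimax regret has exact order $1/N$. This follows from an extension of the James–Stein oracle inequality to the span of finitely many polynomial estimators, with a remainder free of the dimension. For growing $D$ there is a critical degree $D_N\sim\log N/\log\log N$. The minimax regret tends to zero if $D\le D_N-4$. It tends to $\sigma^2$, the risk of least squares, if $D\ge D_N$ and each factor has at least $N^\alpha$ levels for some fixed $\alpha>0$.

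*Keywords and phrases:* Equivariance, bi-flat shrinkage, minimax regret, linear aggregation, low-degree polynomials, multiparametric asymptotics.

## 1. Introduction

The levels of a nominal factor are only labels. A fit to a layout with two nominal factors should therefore be *equivariant*: permuting the rows or columns of the data should permute the fit in the same way. Beran (preprint, Section 3.3) obtains such fits by penalized least squares with flat annihilators. His bi-flat candidates multiply the row effects, column effects and interactions by three constants. Choosing the constants to minimize estimated risk essentially reproduces an estimator of Stein (1966), and asymptotically attains the risk of the best candidate.

Equivariance does not force linearity. Cellwise transformations, Tukey's (1949) term for nonadditivity, and shrinkage of singular values all commute with relabeling. In a one-way layout with bounded Gaussian means, a single estimator asymptotically matches the best of *all* equivariant fits (Robbins (1951), Greenshtein and Ritov (2009), Jiang and Zhang (2009)). We ask how much nonlinearity can be matched in a two-way layout, measuring nonlinearity by polynomial degree.

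The data form a $p_1\times p_2$ matrix

$$Y=M+\sigma Z,\tag{1.1}$$

where the entries of $Z$ are independent standard normal, $M$ is arbitrary, and $\sigma^2$ is known. Let $N=p_1p_2$ and let $|\cdot|$ denote the Euclidean or Frobenius norm. The risk of $\hat M$ is $R(\hat M,M)=N^{-1}E|\hat M-M|^2$.

For $D\ge1$, let $\mathcal E_D$ be the space of equivariant polynomial maps of degree at most $D$ from $p_1\times p_2$ matrices to themselves. The oracle risk and the minimax regret are

$$R_D(M)=\min_{g\in\mathcal E_D}R(g(Y),M),\qquad \Delta_D=\inf_{\hat M}\sup_M\,[R(\hat M,M)-R_D(M)].\tag{1.2}$$

The infimum is over all estimators. The regret $\Delta_D$ is nondecreasing in $D$, and least squares gives $\Delta_D\le\sigma^2$. Our findings are these:

- At each fixed degree, $\Delta_D$ has order $1/N$, just as for linear fits.
- Adaptation continues to work up to a degree asymptotic to $\log N/\log\log N$.
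- If $\min(p_1,p_2)\ge N^\alpha$, it then fails completely. The limiting regret passes from $0$ to $\sigma^2$ within four steps in $D$.

These results relate to earlier work as follows.

a) Oracle inequalities whose remainders in total risk do not grow with the dimension are known for aggregating *affine* estimators (Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018); see also Peng (2026)). Nonlinear estimators have been combined or selected through Stein's unbiased risk estimate by Blu and Luisier (2007), Bellec and Zhang (2021) and Barnhard (2026). The guarantees in the last two papers rest on conditions on the derivatives of the candidates, and their remainders in total risk can grow with the dimension. Theorem 2.1 treats arbitrary polynomial candidates, and its remainder depends only on their number and degree.

b) The least Bayes risk among polynomial estimators of given degree has been studied for specific known priors (Schramm and Wein (2022), Fu, Jones, Sohn and Wein (2026)). Wu, Weinstein and Blei (2025) fit an unknown row–column exchangeable prior to a noisy matrix. Theorem 2.2 compares one estimator with the low-degree Bayes risk of every such prior simultaneously.

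### 1.1. Patterns and candidate fits

A *pattern* is a connected bipartite multigraph with at least one edge, whose two sides are called rows and columns. Patterns are identified under isomorphisms that preserve the sides. Let $c_d$ be the number of patterns with $d$ edges. Thus $c_1=1$, $c_2=3$ and $c_3=6$.

For a bipartite multigraph $H$ without isolated vertices and with a marked edge $e$, put

$$g_{H,e}(Y)_{ij}=\sum_{\phi:\ \phi(e)=(i,j)}\ \prod_{f\ne e}y_{\phi(f)}.\tag{1.3}$$

Here $\phi$ sends the row and column vertices of $H$ to rows and columns of the layout, and $f$ runs over the edges, with multiplicity.

The maps (1.3) with at most $D+1$ edges span $\mathcal E_D$. Indeed, averaging a monomial map over permutations gives a multiple of such a sum restricted to injective $\phi$, and inclusion–exclusion removes the restriction. Bases of this kind are standard; see Puny et al. (2023).

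A component of $H$ that misses $e$ contributes only a scalar factor to (1.3). Let $V_D(Y)$ be the span of the matrices $g_{H,e}(Y)$ for *connected* $H$ with at most $D+1$ edges. Then $g(Y)\in V_D(Y)$ for every $g\in\mathcal E_D$, and the number of spanning maps is at most

$$m_D=\sum_{d\le D+1}d\,c_d.\tag{1.4}$$

### 1.2. Examples

*Example 1: Degree one.* The space $V_1(Y)$ is spanned by the constant matrix, the row effects, the column effects and the interactions. It contains all bi-flat candidates.

*Example 2: Higher degrees.* A triple edge gives the fit $\{y_{ij}^2\}$. A path of three edges, marked in the middle, gives a multiple of $\{y_{i\cdot}y_{\cdot j}\}$, from which Tukey's term is formed. A four-cycle gives $YY'Y$, and longer cycles give the higher odd powers of the singular values.

### 1.3. Outline of the paper

Section 2 defines two adaptive estimators and bounds their regret. Section 3 locates the critical degree and states what remains open. Section 4 contains the proofs.

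## 2. Defining Adaptive Estimators

Both estimators project onto the span of the candidate fits. Since that span depends on the data, the projection picks up noise, and the two estimators deal with this in different ways.

### 2.1. A generalized James–Stein estimator

This subsection makes no use of equivariance. Let $Y\sim\mathcal N(\theta,\sigma^2I_N)$. Let $g_1,\dots,g_m$ be polynomial maps from $\mathbb R^N$ to itself, not all zero, of degree at most $D$, where $D\ge1$. Let $P(y)$ be the orthogonal projection onto $V(y)=\operatorname{span}\{g_j(y)\}$.

Stein's (1981) identity suggests estimating $P(Y)\theta$ by $P(Y)[Y-\sigma^2\operatorname{div}P(Y)]$, where the divergence is taken row by row. But $\operatorname{div}P$ need not be square integrable, as the case $N=2$, $g_1(y)=y$ shows. We replace $P$ inside the bracket by a smoother matrix $Q$, constructed in three steps.

*First step.* Introduce vector variables $\xi,\zeta\in\mathbb R^N$, and let $\partial_\xi=\sum_i\xi_i\,\partial/\partial y_i$, with $\partial_\zeta$ defined likewise. List the vectors $\partial_\xi^k\partial_\zeta^lg_j(y)$ with $k+l\le D$ in order of decreasing $k+l$. Discard each one that is a linear combination of its predecessors over the field of rational functions of $(y,\xi,\zeta)$. Call the survivors $v_1,\dots,v_r$. Then $1\le r\le m\binom{D+2}2$.

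*Second step.* Form the exterior product

$$F=v_1\wedge\dots\wedge v_r=\sum_\mu F_\mu(y)\,(\xi,\zeta)^\mu,\qquad \|F(y)\|^2=\sum_\mu\mu!\,|F_\mu(y)|^2,\tag{2.1}$$

where $\mu$ is a multi-index. The polynomial $F$ is nonzero, so $\|F(Y)\|>0$ almost surely.

*Third step.* With $\iota_i$ denoting interior product with the $i$-th coordinate vector, set

$$Q_{ij}(y)=\|F(y)\|^{-2}\sum_\mu\mu!\,\langle\iota_iF_\mu(y),\iota_jF_\mu(y)\rangle,\qquad \hat\theta=P(Y)[Y-\sigma^2\operatorname{div}Q(Y)].\tag{2.2}$$

**THEOREM 2.1.** *For every $N$ and every $\theta\in\mathbb R^N$,*

$$E|\hat\theta-P(Y)\theta|^2\le29\,\sigma^2r^4D^3.\tag{2.3}$$

*Consequently,*

$$E|\hat\theta-\theta|^2\le E\min_{v\in V(Y)}|v-\theta|^2+29\,\sigma^2r^4D^3.\tag{2.4}$$

No bound on the coefficients of the $g_j$, and no condition on their Gram matrix, is needed. The competitor in (2.4) may choose its linear combination knowing both $\theta$ and $Y$.

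When $m=1$, $g_1(y)=y$ and $N\ge3$, we have $F=\pm\,\xi\wedge\zeta\wedge y$ and $Q=P+2(N-1)^{-1}(I-P)$. Then $\hat\theta=[1-(N-3)\sigma^2/|Y|^2]Y$, an estimator of James–Stein form.

Let $\hat M_{JS}$ denote the estimator (2.2) built from the maps that span $V_D$.

### 2.2. A split-noise estimator

The remainder in (2.4) grows too quickly with $m$ to reach the critical degree. For large $D$ we use the familiar device of splitting one Gaussian observation into two (Nemirovski (2000)). Let $W$ be independent of $Y$ with independent $\mathcal N(0,\sigma^2)$ entries. For $0<t\le1$ and $\delta^2=t/D$, define

$$\hat M_{SN}=\text{the orthogonal projection of }Y-W/\delta\text{ onto }V_D(Y+\delta W).\tag{2.5}$$

Averaging over $W$ gives a nonrandomized equivariant estimator with no larger risk. If $Y$ is the mean of two replicates, half their difference may serve as $W$. In that case (2.5) does not require knowledge of $\sigma^2$.

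**THEOREM 2.2.** *Let $p_1$, $p_2$ and $D\ge1$ be arbitrary.*

a) *For every $M$,*

$$R(\hat M_{JS},M)\le R_D(M)+29\,\sigma^2m_D^4\tbinom{D+2}2^4D^3/N.\tag{2.6}$$

*Moreover $\Delta_D\ge\sigma^2/(2N)$. Hence $\Delta_D$ has exact order $1/N$ for fixed $D$.*

b) *For every $M$,*

$$R(\hat M_{SN},M)\le(1+2t)R_D(M)+2\sigma^2Dm_D/(tN).\tag{2.7}$$

*Hence $\Delta_D\le4\sigma^2(Dm_D/N)^{1/2}$.*

Suppose that $M$ has a prior with finite moments that is invariant under row and column permutations. Symmetrizing a polynomial estimator does not increase its Bayes risk. So $ER_D(M)$ is at most the Bayes risk of *any* polynomial estimator of degree $D$, equivariant or not. Thus $\hat M_{JS}$, which uses no knowledge of the prior, has Bayes risk at most the degree-$D$ Bayes risk plus $O(1/N)$, uniformly over such priors for fixed $D$.

## 3. The Critical Degree

Define

$$D_N=\min\{D:\ c_{D+1}\ge N\log\log N\}.\tag{3.1}$$

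Let $\Delta_D(a)$ be the minimax regret when the supremum in (1.2) is restricted to the ball $|M|^2\le Na\sigma^2$.

**THEOREM 3.1.** *Let $N\to\infty$ with $\sigma^2$ fixed.*

a) *The critical degree satisfies*

$$D_N=\frac{\log N}{\log\log N-3\log\log\log N-1+o(1)}.$$

b) *If $D\le D_N-4$, then $\Delta_D\to0$.*

*In the remaining parts, suppose that $\min(p_1,p_2)\ge N^\alpha$ for a fixed $\alpha>0$.*

c) *If $D\ge D_N$, then $\Delta_D\to\sigma^2$.*

d) *If $a,\epsilon>0$ are fixed and $D\ge(1+\epsilon)D_N$, then $\Delta_D(a)\to\sigma^2a/(1+a)$.*

e) *If $D\to\infty$ and $(D+1)c_{D+1}\le N$, then eventually $\Delta_D\ge\sigma^2c_{D+1}/(40N)$.*

By part c, least squares has asymptotically minimax regret from degree $D_N$ on. Part d shows that the failure is not caused by large means: on a ball, the regret rises to the full asymptotic minimax risk. In particular, the one-way result quoted in the Introduction has no analog for such two-way layouts.

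The mechanism is simple. Each pattern supplies a permutation-invariant statistic of $M$ that is correlated with the same statistic of $Y$. Once there are many more patterns than cells, the oracle can store these statistics of $M$ in its coefficients and use them to reconstruct $M$ from $Y$. No estimator can do the same.

Some questions remain open. Theorem 3.1 does not decide the degrees $D_N-3$, $D_N-2$ and $D_N-1$. On balls it locates the transition only to first order. For growing subcritical $D$, the lower bound in part e does not match the upper bounds of Theorem 2.2. We also make no claim that either estimator is practical to compute at large degree.

## 4. Multiparametric Asymptotics

By rescaling, we take $\sigma=1$ throughout.

### 4.1. Upper bounds

**PROOF OF THEOREM 2.1.** Write $Y=\theta+Z$ and $n=rD$. The polynomial $F$ has total degree at most $n$, and it is homogeneous in $(\xi,\zeta)$ of some degree $\ell\le n$. Regard $F(y)$ as a point of the finite-dimensional Euclidean space with norm (2.1). Put $\hat F=F/\|F\|$, and let $J$ and $\hat J$ be the derivatives of $F$ and $\hat F$ in $y$. The first three steps show that

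$$E|\hat J(Y)|^2\le7n^3.\tag{4.1}$$

*First step: invariance.* The vector $\partial_\xi v_i$ either vanishes or occurs earlier in the list than $v_i$. So it lies in the span of $v_1,\dots,v_{i-1}$. The same holds for $\partial_\zeta v_i$. The product rule gives

$$\partial_\xi F=\partial_\zeta F=0.\tag{4.2}$$

Also $g_j\wedge F=0$ for every $j$, because $g_j$ is in the list.

*Second step: $\hat J$ is not close to rank one.* The norm (2.1) is invariant under orthogonal changes of $(\xi,\zeta)$, and it makes multiplication by a variable adjoint to differentiation. Suppose that $S=\sum w_iT_i$, where the $w_i$ are distinct variables and the $T_i$ are homogeneous of degree $k$. Then $\|S\|^2=\sum\langle T_i,\partial S/\partial w_i\rangle$. The Cauchy–Schwarz inequality and Euler's identity give

$$\|S\|^2\le(k+1)\sum\|T_i\|^2.\tag{4.3}$$

We also use Bombieri's inequality $\|qT\|\ge\|q\|\,\|T\|$, valid for homogeneous $T$ and homogeneous scalar $q$ (Beauzamy et al. (1990)).

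If $N=1$, then (4.2) gives $J=0$. Otherwise fix $y$, and choose coordinates along the right singular vectors of $J$. Then $T_i=\partial F/\partial y_i$ has norm $s_i$, the $i$-th largest singular value. Put $\Sigma=\sum_{i\ge3}s_i^2$.

By (4.2) and (4.3), both $S_\xi=\xi_1T_1+\xi_2T_2$ and $S_\zeta=\zeta_1T_1+\zeta_2T_2$ have squared norm at most $(\ell+1)\Sigma$. Now

$$(\xi_1\zeta_2-\xi_2\zeta_1)T_1=\zeta_2S_\xi-\xi_2S_\zeta,$$

and the scalar factor on the left has squared norm 2. Bombieri's inequality and (4.3) yield $s_1^2\le(\ell+1)(\ell+2)\Sigma$. Therefore $|J|^2\le2(\ell+2)^2\Sigma$.

The map $\hat J$ is $J/\|F\|$ followed by the projection orthogonal to $\hat F$. So $|\hat J|\le|J|/\|F\|$, and the singular values of $\hat J$ satisfy $\hat s_i\ge s_{i+1}/\|F\|$. Hence

$$\sum_{i\ne j}\hat s_i^2\hat s_j^2\ \ge\ |\hat J|^2\sum_{j\ge2}\hat s_j^2\ \ge\ \frac{|\hat J|^4}{2(\ell+2)^2}.\tag{4.4}$$

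*Third step: an area bound.* Rotating Gaussian vectors and counting polynomial roots is an idea used for anticoncentration by Kane (2017).

Let $\mathbf Z$ be an $N\times3$ standard Gaussian matrix. Consider the map $\omega\mapsto\hat F(\theta+\mathbf Z\omega)$, defined where $F\ne0$ on the unit sphere of $\mathbb R^3$. By the spherical Crofton formula (Santaló (1976)), its area, counted with multiplicity, is $2\pi$ times the mean number of preimages of a uniformly random great subsphere of codimension two.

Almost every such subsphere is met transversally. Its preimages are then nonsingular solutions of $|\omega|^2=1$ and two polynomial equations of degree at most $n$. By Bézout's theorem there are at most $2n^2$ of them. So the area is at most $4\pi n^2$.

At each fixed $\omega$, the area element is distributed as $|\hat J(Y)Z_1\wedge\hat J(Y)Z_2|$, where $Z_1,Z_2$ are standard Gaussian vectors independent of each other and of $Y$. Thus

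$$E|\hat J(Y)Z_1\wedge\hat J(Y)Z_2|\le n^2.\tag{4.5}$$

For any linear map $A$, the singular value decomposition and Jensen's inequality give $E|AZ_1|\ge(2/\pi)^{1/2}|A|$. Apply this first to $Z_2$ and then to $Z_1$, with $Y$ fixed. The left side of (4.5) is then at least $(2/\pi)E(\sum_{i\ne j}\hat s_i^2\hat s_j^2)^{1/2}$. With (4.4) and $\ell+2\le3n$, this proves (4.1).

*Fourth step: Stein's identity.* Write $Q=T'T$, where $Tv=\iota_v\hat F$. Every $r$-vector $\psi$ satisfies

$$|\iota_v\psi|^2+|v\wedge\psi|^2=|v|^2|\psi|^2,\qquad\sum_i|\iota_i\psi|^2=r|\psi|^2.$$

It follows that $0\le Q\le I$ and $\operatorname{tr}Q=r$. Since $v\wedge F=0$ for $v\in V(y)$, it also follows that $PQ=P$. Moreover $T$ has operator norm at most 1, so

$$|\partial_kQ|^2\le4|\partial_kT|^2=4r\|\partial_k\hat F\|^2.$$

The entries of $Q$ are bounded rational functions. They therefore extend smoothly along almost every line parallel to an axis. By (4.1), they belong to the Gaussian Sobolev space $W^{1,2}$.

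For a vector field $h$ with components in that space, Theorem 2.1 of Bellec and Zhang (2021) gives

$$E(Z'h-\operatorname{div}h)^2\le E|h|^2+E|\nabla h|^2.$$

Apply this to each row of $Q$. Because $\hat\theta-P\theta=P(QZ-\operatorname{div}Q)$,

$$E|\hat\theta-P\theta|^2\le r+4rE|\hat J|^2\le29r^4D^3.$$

This is (2.3). Since $\hat\theta\in V(Y)$, Pythagoras gives (2.4). ∎

**PROOF OF THEOREM 2.2.** *Part a.* Inequality (2.6) follows from (2.4) and Section 1.1.

For the lower bound, give $M$ independent standard normal entries. The Bayes risk is $1/2$. For each $M$, the fit $\{m_{\cdot\cdot}+(y_{ij}-y_{\cdot\cdot})/2\}$ belongs to $\mathcal E_1$, where $m_{\cdot\cdot}$ and $y_{\cdot\cdot}$ are the averages of the entries of $M$ and $Y$. The prior mean of its risk is $(N-1)/(2N)$.

*Part b.* The matrices $Y^+=Y+\delta W$ and $Y-W/\delta$ are independent, with mean $M$ and entrywise variances $1+\delta^2$ and $1+\delta^{-2}$. Hence, for every $\tilde g\in\mathcal E_D$,

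$$E|\hat M_{SN}-M|^2\le E|\tilde g(Y^+)-M|^2+(1+\delta^{-2})m_D.\tag{4.6}$$

Let $g$ attain $R_D(M)$, and take $\tilde g=\exp(-\delta^2\nabla^2/2)g$. This lies in $\mathcal E_D$ because the Laplacian $\nabla^2$ commutes with permutations.

As functions of the mean matrix, $Eg(Y)$ and $E\tilde g(Y^+)$ are the same polynomial $f$. The Hermite expansion gives

$$E|\tilde g(Y^+)-M|^2=|f(M)-M|^2+\sum_{k=1}^D(1+\delta^2)^k|f^{(k)}(M)|^2/k!,$$

where $f^{(k)}$ is the tensor of $k$-th derivatives. The same formula with $\delta=0$ gives $E|g(Y)-M|^2$. Since $(1+\delta^2)^D\le1+2t$, inequality (2.7) follows.

Finally, $R_D\le1$. Take $t=(Dm_D/N)^{1/2}$ if this is at most 1, and use least squares otherwise. ∎

### 4.2. Typical patterns

Fix an integer $s\ge2$ and a number $0<\eta<1/2$. Edges are counted with multiplicity, and a row–column pair is *occupied* if it carries an edge.

A *core* of a pattern with $d$ edges is a vertex set $K$ with the following property: for every set $S$ of at most $s$ vertices, $K\setminus S$ induces a connected graph with at least $(1-\eta)d$ edges. An edge is *good* if it has multiplicity one, both its ends lie in one core, and deleting the two ends leaves the pattern connected.

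**LEMMA 4.1.** *As $d\to\infty$:*

a) $\log c_d=d\log d-2d\log\log d-d+o(d)$.

b) *Eventually $c_{d+1}\ge c_d\,d/(5\log^2d)$.*

c) *All but $o(c_d)$ of the patterns with $d$ edges have at most $3d/\log d$ vertices and at least $d/2$ good edges.*

**Proof.** Put $\lambda=\log d$ and $\Lambda=d\lambda-2d\log\lambda-d$. Call a set of patterns *negligible* if its size is eventually at most $\exp(\Lambda-cd)$ for some $c>0$.

*Part a.* For the lower bound, take a path through $u=\lfloor d/\lambda\rfloor$ rows and $u$ columns, and add a multiset of $k=d-2u+1$ edges. There are at least $u^{2k}/k!=\exp(\Lambda+o(d))$ choices. A pattern arises at most $\binom d{2u-1}=\exp(o(d))$ times, since the edge set of the path determines the labeling.

For the upper bound, consider patterns with $u$ rows, $v$ columns and $n=u+v$ vertices. Each can be coded by a plane spanning tree rooted at a row, together with a multiset of $k=d-n+1$ of the $uv$ pairs. The number of codes is at most

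$$4^n\binom{uv+k-1}k\le4^n\exp(d)\,(1+uv/d)^k.$$

The cases with $uv\le d^{3/2}$ are negligible. In the other cases, write $u=x_1d/\lambda$ and $v=x_2d/\lambda$. The logarithm of the bound is at most

$$\Lambda+d\,[\,2+\log(x_1x_2)-(x_1+x_2)\lambda^{-1}\log(uv/4d)+o(1)\,].$$

Since $\log(uv/4d)\ge\lambda/3$, the cases with $(x_1,x_2)$ outside a suitable compact subset of $(0,\infty)^2$ are negligible. On that subset, the bracket equals $\sum_i(\log x_i-x_i+1)+o(1)$. This sum is nonpositive and vanishes only at $x_1=x_2=1$. There are at most $d^2$ pairs $(u,v)$, so part a follows.

*Two typical properties.* Fix $0<\epsilon\le1/10$. We have just shown that, outside a negligible set,

$$(1-\epsilon)d/\lambda\le u,v\le(1+\epsilon)d/\lambda.\tag{4.7}$$

Outside a further negligible set, every set $I$ of rows and every set $I^*$ of columns satisfy

$$\#\{\text{occupied pairs in }I\times I^*\}\ge\Big(\frac{\#I\cdot\#I^*}{uv}-\epsilon\Big)d.\tag{4.8}$$

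To see this, fix $u$, $v$ and the tree. The multisets with fewer than $(1-\epsilon/2)d$ distinct pairs number at most $d^{(1-\epsilon/2)d}\exp(O(d))$, which is negligible.

Given any larger number of distinct pairs, the support of a uniformly chosen multiset is a uniformly chosen subset of that size. By Hoeffding's (1963) inequality for sampling without replacement, (4.8) then fails for given $I,I^*$ with probability at most $\exp(-\epsilon^2d/2)$. There are only $2^n=\exp(o(d))$ choices of $I,I^*$, and $\exp(\Lambda+o(d))$ codes in all. This proves the claim.

*Part b.* Suppose that a pattern satisfying (4.7) and (4.8) has an automorphism that moves at least half of its rows or half of its columns. By (4.8), the automorphism moves at least $2d/5$ occupied pairs. So the occupied pairs form at most $4d/5$ of its orbits. Choosing the two permutations, these orbits and the multiplicities shows that there are at most $d^{4d/5}\exp(O(d))$ such patterns. They are negligible.

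In each remaining pattern, every automorphism fixes at least $uv/4$ pairs. By Burnside's lemma, the automorphism group has at least $uv/4$ orbits on pairs. Adding a marked edge at a representative of each orbit produces distinct marked patterns with $d+1$ edges. Hence

$$(d+1)c_{d+1}\ge(1-o(1))\,c_d\,(1-\epsilon)^2d^2/(4\lambda^2),$$

which implies part b.

*Part c.* Take $\beta=\eta/20$ and $\epsilon=\beta/5$, and assume (4.7) and (4.8). Start with $K$ equal to the whole vertex set. As long as some $S$ of size at most $s$ disconnects $K$, remove from $K$ a smallest component of $K\setminus S$. At every stage, each removed vertex has at most $s$ neighbors in $K$. So at most $sn=o(d)$ occupied pairs join $K$ to its complement.

Suppose that the number of removed vertices ever exceeds $\beta n$. When this first happens, it is at most $(1+\beta)n/2$. One side has then lost at least a fraction $\beta$ of its vertices, while the other retains at least a fraction $1/4$. By (4.8), at least $(\beta/4-\epsilon)d=\beta d/20$ occupied pairs join $K$ to its complement, a contradiction. So the process stops with at most $\beta n$ vertices removed.

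By (4.7) and (4.8), any vertex set that omits at most $2\beta n$ vertices spans at least $(1-11\beta)d$ occupied pairs. In particular, the final $K$ is a core.

For each component of the complement of $K$, reserve one neighbor in $K$. The unreserved vertices of $K$ omit at most $2\beta n$ vertices, and deleting any two of them leaves the pattern connected. By (4.8), at most $\epsilon d$ pairs carry multiple edges. So at least $(1-12\beta)d\ge d/2$ edges are good. ∎

### 4.3. What the oracle can do

Let $X$ have independent standard normal entries, independent of $Z$. For $\tau>0$, put

$$M=\tau X,\qquad U=Y/(1+\tau^2)^{1/2},\qquad\rho=\tau/(1+\tau^2)^{1/2}.$$

The pairs $(X_e,U_e)$, indexed by the cells $e$, are independent and standard bivariate normal with correlation $\rho$.

Suppose that $\min(p_1,p_2)\ge N^\alpha$. Take $s=\lceil4/\alpha\rceil$ and $\eta=\alpha/16$. Let $\mathcal H$ be the set of typical patterns described in Lemma 4.1c. Let $\gamma_H$ be the number of good edges of $H$, and put $\Gamma=\sum_{H\in\mathcal H}\gamma_H$. For large $d$,

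$$dc_d/4\le\Gamma\le dc_d.$$

A *copy* of $H$ is a $p_1\times p_2$ matrix $A$ of nonnegative integers whose multigraph, without isolated vertices, is isomorphic to $H$. Let $n_H$ be the number of copies. Let $h_A(X)=\prod_eh_{A_e}(X_e)$, where the $h_k$ are the orthonormal Hermite polynomials. Define the matrix $G$ by

$$G_e=\sum_{H\in\mathcal H}\frac1{n_H}\ \sum_{A\text{ a copy of }H}h_A(X)\sum_{\substack{B\text{ a copy of }H\\ e\text{ good in }B}}h_{B-e}(U).\tag{4.9}$$

For fixed $X$, this is a member of $\mathcal E_{d-1}$ evaluated at $Y$.

Correlating subgraph counts over a large family of graphs is a technique from graph matching (Barak et al. (2019), Mao, Wu, Xu and Yu (2023)). Here we need almost all patterns, and we need the second moment with leading constant one.

**THEOREM 4.2.** *Suppose that $\min(p_1,p_2)\ge N^\alpha$, $d\to\infty$ and $d\log d\le2\log N$. Then*

$$E\langle X,G\rangle=\rho^{d-1}\Gamma,\qquad E\langle U,G\rangle=\rho^d\Gamma,\tag{4.10}$$

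*and, uniformly in $\tau$,*

$$E|G|^2\le\rho^{2d-2}\Gamma^2/N+(1+o(1))\Gamma+\Gamma^2N^{-1-\alpha/2+o(1)}.\tag{4.11}$$

**Proof.** A good edge has multiplicity one, so $X_eh_{B-e}(X)=h_B(X)$, and likewise for $U$. Also $E[h_k(U_e)\mid X]=\rho^kh_k(X_e)$. Orthogonality now gives (4.10).

Next, $E|G|^2$ is the sum of the terms

$$(n_{H_1}n_{H_2})^{-1}E[h_{A_1}(X)h_{A_2}(X)h_{B_1-e}(U)h_{B_2-e}(U)],\tag{4.12}$$

where $A_k,B_k$ are copies of $H_k\in\mathcal H$ and $e$ is good in both $B_1$ and $B_2$. A Gaussian polynomial of degree $d$ has $L^4$ norm at most $3^{d/2}$ times its $L^2$ norm (Janson (1997), Chapter 5). By Hölder's inequality, each expectation is at most $9^d$ in absolute value.

*Structure of a nonzero term.* Every edge of one of the four graphs $A_1,A_2,B_1,B_2$ must belong to another. So each vertex $z$ that occurs lies in $k_z\ge2$ of them. Call $z$ *light* if $k_z=2$, and *heavy* otherwise.

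An edge with a light end belongs to exactly the two graphs containing that end. It has the same multiplicity in both: for $e$ this holds by definition, and for other edges by orthogonality. In particular, adjacent light vertices lie in the same two graphs.

*Counting.* Put

$$w=\prod_{\text{rows }z}p_1^{-(k_z-2)/2}\prod_{\text{columns }z}p_2^{-(k_z-2)/2}.$$

Let $H_k$ have $u_k$ rows, $v_k$ columns and $a_k$ automorphisms. Then $n_{H_k}=(1-o(1))p_1^{u_k}p_2^{v_k}/a_k$, and each copy arises from $a_k$ embeddings.

Prescribe which vertices of the four graphs coincide. The number of quadruples of embeddings with these coincidences is at most $w\,p_1^{u_1+u_2}p_2^{v_1+v_2}$. The four graphs have at most $12d/\log d$ vertices in total, so there are $\exp(O(d))$ prescriptions. Since $d=o(\log N)$, we conclude that, for every $w_0$,

$$\text{for fixed }H_1,H_2,\text{ the terms with }w\le w_0\text{ contribute at most }w_0N^{o(1)}.\tag{4.13}$$

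The terms with $w\le N^{-1-\alpha/2}$ therefore account for the last summand of (4.11). They include all terms with more than $s$ heavy vertices.

Consider any other nonzero term, and let $S$ be its set of heavy vertices. Let $i$ and $j$ be the ends of $e$. Choose a core $K_k$ of $B_k$ that contains $i$ and $j$. The set $K_k\setminus S$ is connected and light. So all its vertices lie in $B_k$ and in one other graph, which we call the *partner* of $B_k$.

*Case 1: one of $B_1,B_2$ is the partner of the other.* If $S$ is empty, connectivity forces $B_1=B_2$ and $A_1=A_2$, on disjoint vertex sets. The expectation is then 1. These terms contribute at most $\Gamma$.

If $S$ is not empty, then $w\le N^{-\alpha/2}$, and $H_1$ and $H_2$ share a subgraph with at least $(1-\eta)d$ edges. Given $H_1$, this leaves at most

$$\exp(O(d))\,d^{2\eta d}\le N^{\alpha/4+o(1)}$$

choices of $H_2$. By (4.13), these terms contribute at most $\#\mathcal H\cdot N^{-\alpha/4+o(1)}=o(\Gamma)$.

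*Case 2: both partners are among $A_1,A_2$.* Denote them by $C_1$ and $C_2$. They are different members of this pair. Otherwise one graph would contain the disjoint sets $K_1\setminus S$ and $K_2\setminus S$, and would have at least $2(1-\eta)d>d$ edges.

The vertex $i$ lies in $K_1$ and in $B_2$, so it is heavy. The set $K_k\setminus(S\setminus\{i\})$ is connected, so $i$ has a neighbor in $K_k\setminus S$. Hence $i$ lies in $C_k$, for $k=1,2$. The same holds for $j$.

Thus $i$ and $j$ lie in all four graphs, and together they contribute the factor $1/N$ to $w$. A further heavy vertex would give $w\le N^{-1-\alpha/2}$. So $S=\{i,j\}$.

Because $e$ is good, $B_k$ remains connected when $i$ and $j$ are deleted. Therefore every vertex of $B_k$ lies in $C_k$. The graphs $C_1,C_2$ have the same total number of vertices as $B_1,B_2$, so $C_k$ and $B_k$ have the same vertex set. Every pair on that set other than $e$ has a light end, so the two graphs agree off $e$. Both have $d$ edges, so $C_k=B_k$.

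The graphs $B_1$ and $B_2$ share only the edge $e$, and so the expectation in (4.12) is $\rho^{2d-2}$. By symmetry, a given cell is a good edge in $n_H\gamma_H/N$ copies of $H$. The terms with $A_k=B_k$ therefore contribute at most

$$\rho^{2d-2}\sum_e\Big(\sum_H\gamma_H/N\Big)^2=\rho^{2d-2}\Gamma^2/N.$$

The terms with $A_1=B_2$ and $A_2=B_1$ require $H_1=H_2$. They contribute at most $\sum_H\gamma_H^2/N\le d\Gamma/N=o(\Gamma)$. This proves (4.11). ∎

**PROOF OF THEOREM 3.1.** *Part a.* By definition, $c_{D_N}<N\log\log N\le c_{D_N+1}$. Lemma 4.1a gives

$$\log N=D_N\,[\log D_N-2\log\log D_N-1+o(1)].$$

Hence $\log D_N=\log\log N-\log\log\log N+o(1)$. Substituting this proves the claim.

*Part b.* By monotonicity, take $D=D_N-4$ and put $d=D+1$. Lemma 4.1b gives $m_D\le2dc_d$ for large $N$. Applied three times, it also gives

$$c_d=O(d^{-3}\log^6d)\,c_{D_N}.$$

Thus $Dm_D/N=O(d^{-1}\log^7d)\to0$, and Theorem 2.2b applies.

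*Part c.* Under the conditions of Theorem 4.2, let the oracle use the fit $\tau\kappa G$ with $\kappa=N/(\rho^{d-1}\Gamma)$. By (4.10), $E|\kappa G-X|^2=\kappa^2E|G|^2-N$. So (4.11) gives, for large $N$,

$$ER_{d-1}(\tau X)\le\tau^2(1+\tau^{-2})^{d-1}\Big[\frac{8N}{dc_d}+N^{-\alpha/3}\Big].\tag{4.14}$$

Take $d=D_N+1$ and $\tau^2=d$. The right side is at most $3[8/\log\log N+dN^{-\alpha/3}]$, which tends to zero. Every estimator has Bayes risk at least $\tau^2/(1+\tau^2)$, which tends to 1. Hence $\Delta_{D_N}\to1$, and monotonicity completes this part.

*Part d.* The estimator $aY/(1+a)$ has risk at most $a/(1+a)$ on the ball, which gives the upper bound.

For the lower bound we may assume $\epsilon\le1/2$. Take $d=\lfloor(1+\epsilon)D_N\rfloor$ and fix $\tau^2<a$. Then $c_d=N^{1+\epsilon+o(1)}$ and $(1+\tau^{-2})^d=N^{o(1)}$. So the right side of (4.14) tends to zero.

Projecting an estimator onto the ball does not increase its risk there, and the projected estimator has risk at most $2a+2|M|^2/N$ everywhere. The prior probability of the ball tends to 1, and $E[|M|^2/N;\ |M|^2>Na]\to0$. So conditioning the prior on the ball lowers the Bayes risk by at most $o(1)$. Hence $\liminf\Delta_D(a)\ge\tau^2/(1+\tau^2)$. Let $\tau^2$ increase to $a$.

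*Part e.* Put $d=D+1$ and $\tau^2=d$. Lemma 4.1a shows that the conditions of Theorem 4.2 hold. Since $\Gamma\le N$, inequality (4.11) gives $E|G|^2\le3\Gamma$ eventually.

The Bayes estimator is $\tau\rho U$, which belongs to $\mathcal E_1$. By (4.10),

$$E\langle X-\rho U,G\rangle=\rho^{d-1}(1-\rho^2)\Gamma.$$

Adding the best multiple of $G$ to the Bayes estimator therefore lowers the oracle's average risk below the Bayes risk by at least

$$\tau^2\rho^{2d-2}(1-\rho^2)^2\,\Gamma/(3N).$$

Here $\rho^{2d-2}\ge\exp(-1)$, $1-\rho^2=1/(d+1)$ and $\Gamma\ge dc_d/4$. So this quantity is eventually at least $c_d/(40N)$. ∎

## REFERENCES

Barak, B., Chou, C.-N., Lei, Z., Schramm, T. and Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. *Adv. Neural Inf. Process. Syst.* **32**.

Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.

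Beauzamy, B., Bombieri, E., Enflo, P. and Montgomery, H. L. (1990). Products of polynomials in many variables. *J. Number Theory* **36** 219–245.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

Beran, R. (preprint). Adaptively denoising discrete two-way layouts. University of California, Davis.

Blu, T. and Luisier, F. (2007). The SURE-LET approach to image denoising. *IEEE Trans. Image Process.* **16** 2778–2786.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* **40** 2327–2355.

Fu, D., Jones, C., Sohn, Y. and Wein, A. S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

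Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57** 266–275.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* **45** 1612–1679.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2023). Random graph matching at Otter's threshold via counting chandeliers. *Proc. 55th ACM Symp. Theory of Computing.*

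Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738** 85–277.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Puny, O., Lim, D., Kiani, B., Maron, H. and Lipman, Y. (2023). Equivariant polynomials for graph neural networks. *Proc. 40th Int. Conf. Machine Learning.*

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

Santaló, L. A. (1976). *Integral Geometry and Geometric Probability.* Addison-Wesley.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

Stein, C. (1966). An approach to the recovery of inter-block information in balanced incomplete block designs. In *Festschrift for J. Neyman* 351–366. Wiley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

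Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* **5** 232–242.

Wu, B., Weinstein, E. N. and Blei, D. M. (2025). Bayesian empirical Bayes: simultaneous inference from probabilistic symmetries. arXiv:2512.16239.
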